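\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fD}{\mathfrak D}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\glad}{\gamma_{\mathrm{lad}}}
\newcommand{\gcube}{\gamma_{\mathrm{cube}}}
\DeclareMathOperator{\conv}{conv}
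\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\title{\bf Stability Evaluation of Model Classes:\\ Strong Duality and the Exact Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchet, Cui, Li and Liu measure the stability of a model by the cheapest joint perturbation of samples and weights that raises its risk to a given level. They prove strong duality for one model, assuming a compact space, a continuous cost and an upper semicontinuous loss. We remove these three assumptions, obtain dual attainment, and allow a whole class of models, all of which must fail at once. For an infinite class the natural dual, taken over finite ensembles of models, can have a gap. We close the gap by admitting iterated limits of ensembles, and for bounded losses we compute exactly what each round of limits achieves. Measured in units of risk, the worst-case gap of finite ensembles is the supremum of the heights of the infinite threshold patterns in the class. After one round of limits it is the corresponding supremum for infinite shattering patterns. It keeps this value after every countable number of rounds, and it vanishes when all rounds are allowed. The number of rounds needed for strong duality is therefore $0$, $1$ or $\omega_1$. Finite Littlestone dimension gives $0$, and finite VC dimension gives at most $1$.
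\end{abstract}

\section{Introduction}

A model that performs well on observed data may fail once the data are corrupted or the population changes. One way to quantify this danger is to ask how small a change of distribution suffices to push the risk above a tolerated level. \citet{namkoong} and \citet{gupta} study such criteria for reweightings of the data. \citet{source} allow samples and weights to move together, using the optimal transport (OT) discrepancy with moment constraints of \citet{unifying}. Their main theorem reduces the resulting criterion to a maximization over two scalars.

That theorem has two limitations. First, it requires a compact (sample, density) space, a finite continuous cost and an upper semicontinuous loss. These requirements exclude unbounded weights, costs that forbid label changes, and the usual 0/1 loss. Second, it concerns one fixed model. In practice a failing model is retrained, so the damaging shifts are those under which \emph{every} model in the available class performs badly. This leads to infinitely many risk constraints, and to the following question.

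\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centering\vspace{1mm}
\bf Q: For which model classes does strong duality hold without any regularity of the losses or the cost, and how large is the gap otherwise?
\vspace{1mm}
\end{minipage}}
\end{center}

For a single loss, much is known about the closely related problem of distributionally robust optimization. Compactness is unnecessary for transport balls \citep{murthy,zhang} and for OT-regularized divergences \citep{birrell}. \citet{chen} give noncompact duality theorems under conditional moment constraints, and \citet{moameni} prove dual attainment for transport with finitely many continuous constraints. The results we know for infinitely many constraints use continuous constraint functions \citep{zaev,si}, a dominating measure \citep{tabri}, or the particular class of all classifiers together with a lower semicontinuous cost \citep{frank,trillos}. In a separate line of work, infinite threshold patterns have been identified as the obstruction to the minimax theorem for infinite games \citep{kindler,hanneke,holzman}.

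We answer \textbf{Q} with two theorems. Theorem~\ref{thm:duality} gives strong duality with attainment for Borel costs and separable classes of Borel losses. Its dual variables are two scalars and an iterated limit of finite ensembles. For one model the third variable disappears, and the duality formula of \citet{source} follows without their three regularity assumptions. Theorem~\ref{thm:gap}, our main result, gives the exact worst-case gap when the number of rounds of limits is restricted. The answer depends on just two combinatorial parameters of the class. In particular, it yields a necessary and sufficient condition for strong duality at each level. We illustrate the results on stylized examples, which also show that the remaining assumptions cannot be dropped.

\vspace{1em}
\noindent\textbf{Notations.}\quad
We write $\N=\{1,2,\dots\}$ and $\mc C=\{0,1\}^{\N}$, and $\omega_1$ is the first uncountable ordinal. A standard Borel space is a Borel subset of a Polish space, and $\mc P(\mc Z)$ is the set of Borel probability measures on such a space $\mc Z$. The image of a measure $\sigma$ under a map $p$ is $p_\#\sigma$. Universally measurable functions are integrated against completed measures. Limits and inequalities between functions are understood at every point. We use $\conv$ for finite convex combinations and set $0\cdot\infty=0$.

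\section{Class Evaluation Framework}

This section defines the criterion and states the results. All proofs are in Appendix~\ref{app}.

\subsection{OT-based stability criterion for a model class}

Let $\mc Z$ be a standard Borel space and $\PP_0\in\mc P(\mc Z)$. Let $\mc W\subseteq\R_+$ be a Borel set containing $1$. The cost of moving a sample $\hat z$ to $z$ and changing its weight from $1$ to $w$ is a Borel function $c(z,w,\hat z)\in[0,\infty]$. The leading example, due to \citet{unifying}, is
\begin{equation}\label{eq:cost}
c(z,w,\hat z)=\theta_1\,w\,d(z,\hat z)+\theta_2\,\phi(w),\qquad \mc W=\R_+ .
\end{equation}
Here $\theta_1,\theta_2\in(0,\infty)$, the function $d:\mc Z^2\to[0,\infty]$ is Borel and vanishes on the diagonal, and $\phi:\R_+\to\R_+$ is convex with $\phi(1)=0$.

A \emph{model class} is a nonempty set $\mc B$ with Borel losses $\ell_\beta:\mc Z\to\R$, $\beta\in\mc B$. We fix a Borel function $F:\mc Z\to\R_+$ with $|\ell_\beta|\le F$ for all $\beta$. The class is \emph{separable} if some countable $\mc B_0\subseteq\mc B$ satisfies
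\[
\inf_{\beta\in\mc B_0}\int\ell_\beta\diff\mu=\inf_{\beta\in\mc B}\int\ell_\beta\diff\mu
\quad\text{for every finite measure $\mu$ with }\int F\diff\mu<\infty .
\]
By dominated convergence, this holds if every loss is the limit of a sequence of losses from $\mc B_0$. Examples are losses that depend continuously on a Euclidean parameter, and linear classifiers with the 0/1 loss.

\begin{definition}[Stability of a model class]
A \emph{plan} is a law $\pi$ of $(Z,W,\hat Z)\in\mc Z\times\mc W\times\mc Z$ with $\hat Z\sim\PP_0$. Let $\Pi$ be the set of plans with $\EE_\pi[c+W+WF(Z)]<\infty$, where $c$ stands for $c(Z,W,\hat Z)$. The risk after retraining is $\rho(\pi)=\inf_{\beta\in\mc B}\EE_\pi[W\ell_\beta(Z)]$. The stability of $\mc B$ at level $r\in\R$ is
\begin{equation}\label{eq:P}
\fR(\mc B,r)=\inf\big\{\EE_\pi[c]:\ \pi\in\Pi,\ \EE_\pi[W]=1,\ \rho(\pi)\ge r\big\}.\tag{P}
\end{equation}
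The supremum of the reachable levels is $\bar r=\sup\{\rho(\pi):\pi\in\Pi,\ \EE_\pi[W]=1\}$.
\end{definition}

For uniformly bounded losses we take $F$ constant, and the integrability of $WF(Z)$ is then no restriction. It is also immaterial for one model; see Corollary~\ref{cor:single}. We need the weights to be either frozen or free to move in both directions:
\begin{equation}\label{eq:CQ}
\mc W=\{1\}\text{ and }\Pi\ne\emptyset,\qquad\text{or}\qquad
\EE_{\pi_-}[W]<1<\EE_{\pi_+}[W]\text{ for some }\pi_-,\pi_+\in\Pi.\tag{CQ}
\end{equation}
The cost \eqref{eq:cost} satisfies \eqref{eq:CQ} whenever $\EE_{\PP_0}[F]<\infty$: take $Z=\hat Z$ and $W=1\pm\frac12$.

\subsection{Dual reformulation and its meaning}

Dualizing finitely many risk constraints produces a convex combination of losses, that is, the loss of a randomized finite ensemble. We also need limits of such functions.

\begin{definition}[Ensembles and their limits]
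Put $\mc G_0=\conv\{\ell_\beta:\beta\in\mc B\}$. For ordinals $0<\xi<\omega_1$, put
\[
\mc G_\xi=\conv\Big\{\limsup_{n\to\infty}g_n:\ g_1,g_2,\ldots\in\bigcup_{\eta<\xi}\mc G_\eta\Big\}.
\]
Finally, let $\mc G=\mc G_{\omega_1}=\bigcup_{\xi<\omega_1}\mc G_\xi$.
\end{definition}

Thus $\mc G$ is the smallest convex set of functions that contains the losses and is closed under upper limits of sequences. Its members are Borel and bounded in absolute value by $F$. The dual problem at level $\xi\le\omega_1$ is
\begin{equation}\label{eq:D}
\fD_\xi(\mc B,r)=\sup_{h\ge0,\ \alpha\in\R,\ g\in\mc G_\xi}\ hr+\alpha+\EE_{\PP_0}\big[\tilde g^{\alpha,h}(\hat Z)\big],\tag{D}
\end{equation}
where
\[
\tilde g^{\alpha,h}(\hat z)=\inf_{(z,w)\in\mc Z\times\mc W}\big\{c(z,w,\hat z)-\alpha w-h\,w\,g(z)\big\}.
\]
If $\Pi\neq\emptyset$, the expectation in \eqref{eq:D} is well defined in $[-\infty,\infty)$.

\begin{theorem}[Strong duality for problem \eqref{eq:P}]\label{thm:duality}
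Let $\mc B$ be separable and assume \eqref{eq:CQ}. Then $\fD_\xi(\mc B,r)\le\fR(\mc B,r)$ for all $\xi$ and $r$, and
\[
\fR(\mc B,r)=\fD_{\omega_1}(\mc B,r)\qquad\text{for every }r\ne\bar r .
\]
For $r<\bar r$ the common value is finite and the supremum in \eqref{eq:D} is attained. If $\bar r<\infty$, then $\fD_{\omega_1}(\mc B,\bar r)=\lim_{r\uparrow\bar r}\fR(\mc B,r)$.
\end{theorem}

For one model with $\ell_\beta\ge0$, the criterion $\fR(\beta,r)$ of \citet{source} is the infimum of $\EE_\pi[c]$ over all plans with $\EE_\pi[W]=1$ and $\EE_\pi[W\ell_\beta(Z)]\ge r$.

\begin{corollary}[One model]\label{cor:single}
Let $\mc B=\{\beta\}$ and $F=\ell_\beta\ge0$, and assume \eqref{eq:CQ}. For every $r<\bar r$,
\[
\fR(\beta,r)=\max_{h\ge0,\ \alpha\in\R}\ hr+\alpha+\EE_{\PP_0}\Big[\inf_{z,w}\big\{c(z,w,\hat Z)-\alpha w-hw\ell_\beta(z)\big\}\Big].
\]
\end{corollary}

\begin{remark}[Comparison with the compact theorem]\label{rem:compare}
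\citet[Theorem 2.1]{source} prove this formula, with a supremum, when $\mc Z\times\mc W$ is compact and convex, $c$ is finite and continuous, $\ell_\beta$ is upper semicontinuous, and $r<\max\ell_\beta$. (We follow the sign of $\alpha w$ used in their proof.) In that setting every plan lies in $\Pi$ and $\bar r=\max\ell_\beta$. Condition \eqref{eq:CQ} holds unless $1$ is an endpoint of a nondegenerate interval $\mc W$, and Appendix~\ref{app:single} reduces that case to $\mc W=\{1\}$. Their theorem is therefore recovered in full. Corollary~\ref{cor:single} alone could also be reached by the value-function method of \citet{zhang} and \citet{chen}. The new difficulty in Theorem~\ref{thm:duality} is the infinite family of discontinuous constraints.
\end{remark}

\begin{remark}[A most stable ensemble]
The proof shows that a plan feasible for $\mc B$ is feasible for each single loss $g\in\mc G$. Hence, for $r<\bar r$, Theorem~\ref{thm:duality} gives $\fR(\mc B,r)=\max_{g\in\mc G}\fR(\{g\},r)$. Defeating a learner who retrains after seeing the shift costs exactly as much as defeating the best limit of ensembles chosen in advance.
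\end{remark}

\subsection{The exact duality gap}

We now determine how much of $\mc G$ is needed. In this subsection $0\le\ell_\beta\le1$ and $F=1$; other uniformly bounded classes reduce to this case by an affine change of the losses and of $r$.

Multiplying the cost by a positive constant multiplies both $\fR$ and $\fD_\xi$ by that constant. We therefore measure the gap on the risk axis. An \emph{instance} consists of a separable subclass $\mc B'\subseteq\mc B$ and data $(\mc W,c,\PP_0)$ satisfying \eqref{eq:CQ}. Let $\gap_\xi(\mc B)$ be the infimum of all $\delta>0$ such that
\begin{equation}\label{eq:sandwich}
\fD_\xi(\mc B',r)\le\fR(\mc B',r)\le\fD_\xi(\mc B',r+\delta)\qquad\text{for every instance and every }r\in\R .
\end{equation}

\begin{definition}[Ladders and cubes]
Let $a<b$. An \emph{$(a,b)$-ladder} consists of infinite sequences $(\beta_j)$ in $\mc B$ and $(z_i)$ in $\mc Z$ with
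\[
\ell_{\beta_j}(z_i)\ge b\ \text{ if }j\le i,\qquad \ell_{\beta_j}(z_i)\le a\ \text{ if }j>i .
\]
An \emph{$(a,b)$-cube} consists of an infinite sequence $(\beta_j)$ in $\mc B$ and a Borel map $\tau:\mc C\to\mc Z$ with
\[
\ell_{\beta_j}(\tau(x))\ge b\ \text{ if }x_j=1,\qquad \ell_{\beta_j}(\tau(x))\le a\ \text{ if }x_j=0 .
\]
Their \emph{height} is $b-a$. Let $\glad(\mc B)$ and $\gcube(\mc B)$ be the suprema of the heights of ladders and of cubes, with value $0$ if there are none. We use the same terms for any family of functions.
\end{definition}

In a ladder, each sample defeats all earlier models and is handled by all later ones. Cubes are a measurable version of the Boolean $\sigma$-independent sequences that obstruct the universal Glivenko--Cantelli property \citep{vanhandel}. Every cube contains a ladder, so $\gcube\le\glad$.

\begin{theorem}[Exact duality gap]\label{thm:gap}
For every class of Borel losses with values in $[0,1]$,
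\[
\gap_\xi(\mc B)=
\begin{cases}
\glad(\mc B),&\xi=0,\\
\gcube(\mc B),&1\le\xi<\omega_1,\\
0,&\xi=\omega_1 .
\end{cases}
\]
The lower bounds need only countable subclasses, a point mass $\PP_0$, and the cost \eqref{eq:cost} with a $\{0,1\}$-valued pseudometric $d$, for any prescribed $\theta_1,\theta_2,\phi$.
\end{theorem}

Call the level $\xi$ \emph{exact} for $\mc B$ if $\fD_\xi(\mc B',r)=\fR(\mc B',r)$ for every instance and every $r\ne\bar r$.

\begin{corollary}[Trichotomy]\label{cor:tri}
The least exact level is
\begin{enumerate}[(i),leftmargin=*,itemsep=0pt]
\item $0$, if $\mc B$ has no ladder;
\item $1$, if $\mc B$ has a ladder but no cube;
\item $\omega_1$, if $\mc B$ has a cube.
\end{enumerate}
In cases (i) and (ii), for every instance and every $r<\bar r$, the value $\fR(\mc B',r)$ is attained in \eqref{eq:D} by some $g$ that is the pointwise limit of a sequence of finite ensembles.
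\end{corollary}

\begin{remark}[Origin of the methods]
The proof of Theorem~\ref{thm:duality} adapts the capacitability method of \citet{kellerer}, combined with Koml\'os' theorem as in \citet{bnt}. Closing a set of dual objects under iterated limits is an idea of \citet{vovk}. The upper bound for $\xi=0$ uses the known fact that approximate interchange of double limits passes to convex hulls \citep{fabian,cascales}; we include a proof of the one-sided form we need. The upper bound for $\xi=1$ is a quantitative form of arguments of \citet{rosenthal}, \citet{bft} and \citet{debs}, together with a bracketing step in the spirit of \citet{vanhandel}. It has to lose no constant in order to match the lower bound, which diagonalizes against an entire level $\mc G_\xi$.
\end{remark}

\subsection{Divergence costs}

The reformulations in \citet[Proposition 2.1]{source} use $\mc W=\R_+$ and an infinite-valued cost, so they lie outside the hypotheses of the compact theorem. Theorem~\ref{thm:duality} justifies them and extends them to classes. Define
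\[
g_h(\hat z)=\sup_{z\in\mc Z}\{h\,g(z)-\theta_1d(z,\hat z)\},\qquad
\phi^*(s)=\sup_{w\ge0}\{sw-\phi(w)\},\qquad\phi^*(\infty)=\infty .
\]

\begin{proposition}[Dual reformulations]\label{prop:div}
Let $\mc B$ be separable, let $c$ be as in \eqref{eq:cost}, and suppose that $\EE_{\PP_0}[F]<\infty$ and $r<\bar r$. Then
\begin{equation}\label{eq:phi}
\fR(\mc B,r)=\max_{h\ge0,\ \alpha\in\R,\ g\in\mc G}\ hr+\alpha-\theta_2\,\EE_{\PP_0}\Big[\phi^*\Big(\frac{g_h(\hat Z)+\alpha}{\theta_2}\Big)\Big].
\end{equation}
For $\phi(w)=w\log w-w+1$ this becomes
\begin{equation}\label{eq:kl}
\fR(\mc B,r)=\max_{h\ge0,\ g\in\mc G}\ hr-\theta_2\log\EE_{\PP_0}\big[e^{g_h(\hat Z)/\theta_2}\big].
\end{equation}
In that case, let $(h,g)$ be optimal and put $w^\star=e^{g_h/\theta_2}/\EE_{\PP_0}[e^{g_h/\theta_2}]$. Every plan feasible in \eqref{eq:P} satisfies
\begin{equation}\label{eq:near}
\EE_\pi\big[W\big(g_h(\hat Z)-hg(Z)+\theta_1d(Z,\hat Z)\big)\big]
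+\frac{\theta_2}{2}\big(\EE_\pi|W-w^\star(\hat Z)|\big)^2\le\EE_\pi[c]-\fR(\mc B,r).
\end{equation}
\end{proposition}

\begin{remark}[Structure of nearly optimal perturbations]
Both terms on the left of \eqref{eq:near} are nonnegative. A nearly optimal plan therefore uses weights close to $w^\star$ and moves samples to near-maximizers of $hg-\theta_1d$. This holds whether or not a most sensitive distribution exists. The argument follows the Pythagorean identity of \citet{csiszar}.
\end{remark}

\section{Illustrations on stylized examples}

\noindent\textbf{A gap under the quadratic cost.}\quad
Let $\mc Z=\R$ and $\PP_0=\delta_0$, and use \eqref{eq:cost} with $d(z,\hat z)=(z-\hat z)^2$. Take $r\in(0,1)$ and
\[
\ell_j(z)=\one\{0<z<1/j\}+\one\{z\ge1\},\qquad j\in\N .
\]
A feasible plan has $\EE_\pi[W\one\{Z\ge1\}]\ge r$, and moving mass $r$ to the point $1$ is feasible. Hence $\fR(\mc B,r)=\theta_1r$. Every finite ensemble equals $1$ just to the right of $0$, so $\fD_0(\mc B,r)=0$. The limit $g=\one\{z\ge1\}$ closes the gap with $h=\theta_1$ and $\alpha=0$.

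\vspace{2mm}
\noindent\textbf{0/1 loss function.}\quad
For binary classifiers both heights are $0$ or $1$, and Corollary~\ref{cor:tri} gives the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
Class&$\glad$&$\gcube$&Least exact level\\
\midrule
Finite Littlestone dimension&$0$&$0$&$0$\\
Finite VC dimension&$0$ or $1$&$0$&$0$ or $1$\\
Halfspaces in $\R^m$&$1$&$0$&$1$\\
Decision trees of unbounded depth on $[0,1]$&$1$&$1$&$\omega_1$\\
\bottomrule
\end{tabular}
\end{center}
Indeed, a ladder has infinitely many samples with the same label, and binary search among them makes the Littlestone dimension infinite. In a cube, any $2^k$ of the models realize all loss patterns; indexing them by the subsets of $\{1,\dots,k\}$ produces $k$ shattered points. The classifiers $\one\{x\ge j\}$ and the samples $(i,0)$ form a ladder. The trees that read one ternary digit form a cube on the middle-thirds Cantor set.

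For real-valued losses, every pair $0\le t\le s\le1$ occurs as $(\gcube,\glad)=(t,s)$. On the disjoint union of $\N$ and $\mc C$, take $\ell_j(i)=s\one\{j\le i\}$ and $\ell_j(x)=tx_j$.

\vspace{2mm}
\noindent\textbf{The remaining assumptions.}\quad
None of the conditions in Theorem~\ref{thm:duality} can simply be deleted.
\begin{enumerate}[(i),leftmargin=*]
\item \emph{Condition \eqref{eq:CQ}.} Let $\mc Z=\R_+$, $\mc W=[1,2]$, $\ell(z)=\min(z,1)$ and $c=\ell(z)e^{-z(w-1)}$. Feasibility forces $W=1$, so $\fR=r$ for $r\in(0,1)$. The points $(z,w)=(n^2,1+1/n)$ bound every dual objective by $h(r-1)\le0$.
\item \emph{The level $\bar r$.} Let $\mc Z=[0,2]$, $\mc W=\{1\}$, $\PP_0=\delta_0$, $c=(z-\hat z)^2$ and $\ell(z)=z\one\{z<1\}+\one\{z=2\}$. Then $\fR=r^2$ for $0\le r<1$. At $\bar r=1$ the primal value is $4$ and the dual value is $1$.
\item \emph{Separability.} Let $\mc Z=[0,1]$, $\mc W=\{1\}$ and $c=0$, and let the losses be the indicators of all dense $G_\delta$ sets. Every probability measure vanishes on one such set, so $\fR=\infty$ for $r>0$. Every $g\in\mc G$ equals $1$ on a comeager set, so the dual value is $0$ for $r\le1$.
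\item \emph{Integrability of $WF(Z)$.} Let $\mc Z=\N$, $\mc W=\{1\}$, $c=0$ and $\ell_j=2^j\one_{\{j\}}$. The law with masses $2^{-j}$ gives every model risk $1$ at no cost, but it does not integrate $F$. The dual value at $r=1$ is $\infty$, because $0=\lim_j\ell_j\in\mc G$.
\end{enumerate}

\section{Closing Remarks}

Strong duality for the OT-based stability criterion needs neither compactness nor continuity, and it extends from one model to separable classes. For bounded losses, two combinatorial heights determine the worst-case error at every level of the dual hierarchy. This error is a worst case over costs and subclasses, and a particular instance may have a smaller gap. We have not characterized the gap for a fixed geometric cost such as the squared Euclidean distance. Nor do we bound the size of an ensemble needed to reach a given accuracy, which would be the next step towards computation.

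\newpage
\appendix
\section{Proofs}\label{app}

We use the following standard facts. All spaces in (F1) and (F2) are standard Borel.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Selection} \citep[Propositions 7.47 and 7.50]{bs}. Let $p:S\to X$, $A\subseteq S$ and $\psi:S\to\R$ be Borel. Then $x\mapsto\sup\{\psi(s):s\in A,\ p(s)=x\}$ is universally measurable. Where it is finite, it is attained up to any $\varepsilon>0$ by a universally measurable selector. Given a probability measure on $X$, the selector agrees almost everywhere on its domain with a Borel map.
\item \emph{Borel maps} \citep[13.11 and 15.2]{kechris}. Given countably many Borel maps from $S$ to Polish spaces, some Polish topology on $S$ with the same Borel sets makes all of them continuous. An injective Borel map has a Borel image and a Borel inverse.
\item \emph{Koml\'os' theorem} \citep{komlos}. A sequence bounded in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.
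\item \emph{Separation.} Let $V\subseteq\R^n$ be convex. If $\sup_{v\in V}\lambda^\top v>t$ for every probability vector $\lambda$, then some $v\in V$ has all coordinates greater than $t$. (Otherwise separate $V$ from $(t,\infty)^n$.)
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:duality}}

The main step is an interchangeability principle for countably many integrands at once.

\begin{lemma}\label{lem:inter}
Let $p:S\to X$ be a Borel map between standard Borel spaces, let $P\in\mc P(X)$, and let $\Psi:S\to[1,\infty)$ be Borel. Suppose that
\[
\Pi_\Psi=\Big\{\pi\in\mc P(S):\ p_\#\pi=P,\ \int\Psi\diff\pi<\infty\Big\}
\]
is nonempty. Let $\mc H$ be a convex set of Borel functions $\psi$ with $|\psi|\le\Psi$ that is closed under upper limits of sequences, and let $\psi_1,\psi_2,\ldots\in\mc H$. Then some $\psi\in\mc H$ satisfies
\begin{equation}\label{eq:inter}
\int\sup_{s:\,p(s)=x}\psi(s)\,P(\mathrm dx)\le\sup_{\pi\in\Pi_\Psi}\inf_j\int\psi_j\diff\pi .
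\end{equation}
\end{lemma}

\begin{proof}
The function $x\mapsto\inf_{p(s)=x}\Psi(s)$ is $P$-integrable because $\Pi_\Psi\neq\emptyset$. By (F1) there is a Borel map $s_0:X\to S$ with $p(s_0(x))=x$ almost everywhere and $m:=\Psi\circ s_0\in L^1(P)$. For Borel $A\subseteq S$ define
\[
T_A\psi(x)=\max\Big\{-m(x),\ \sup_{s\in A,\ p(s)=x}\psi(s)\Big\},\qquad
\Gamma(A)=\inf_{\psi\in\mc H}\int T_A\psi\diff P .
\]
The set function $\Gamma$ is nondecreasing. Since $\psi\circ s_0\ge-m$, the left side of \eqref{eq:inter} equals $\int T_S\psi\diff P$.

\emph{Step 1: if $A_n\uparrow A$, then $\Gamma(A_n)\uparrow\Gamma(A)$, and the infimum defining $\Gamma(A)$ is attained.}
We may assume $L:=\sup_n\Gamma(A_n)<\infty$. Choose $\psi^{(n)}\in\mc H$ such that $u_n=T_{A_n}\psi^{(n)}$ has integral at most $L+1/n$. As $u_n\ge-m$, the sequence $(u_n)$ is bounded in $L^1(P)$. By (F3) we may pass to a subsequence whose Ces\`aro means converge almost everywhere to some $u\ge-m$. Fatou's lemma gives $\int u\diff P\le L$. Along this subsequence, set
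\[
\psi=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\psi^{(n)}\in\mc H .
\]
Take $x$ such that all $u_n(x)$ are finite and their means converge to $u(x)$. If $s\in A$ and $p(s)=x$, then $\psi^{(n)}(s)\le u_n(x)$ for all large $n$, so $\psi(s)\le u(x)$. Thus $T_A\psi\le u$ almost everywhere, which proves the claim.

Taking $A_n=S$ shows that $\Gamma(S)$ is attained. It remains to find, for each real $t<\Gamma(S)$, some $\pi\in\Pi_\Psi$ with $\int\psi_j\diff\pi\ge t$ for all $j$.

\emph{Step 2: localization.}
Fix a Polish topology on $X$ generating its Borel sets. By (F2), give $S$ a complete separable metric for which $p$, $\Psi$, $m\circ p$ and all $\psi_j$ are continuous. By Step 1, the closed set $A_0=\{\Psi\le k,\ m\circ p\le k\}$ has $\Gamma(A_0)>t$ for large $k$. For each $n$, the space $S$ is an increasing union of finite unions of closed balls of radius $1/n$. Applying Step 1 repeatedly, we obtain closed sets $A_0\supseteq A_1\supseteq\cdots$ with $\Gamma(A_n)>t$ such that each $A_n$, $n\ge1$, is covered by finitely many closed balls of radius $1/n$.

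\emph{Step 3: finitely many integrands.}
Let $\Sigma_n$ be the convex set of measures $\sigma\ge0$ on $A_n$ with $p_\#\sigma\le P$, and put $t'=t+\int m\diff P$. Let $\psi\in\conv\{\psi_1,\dots,\psi_n\}$. Restrict $P$ to $\{T_{A_n}\psi+m>0\}$ and push it forward by the selectors of (F1). This gives
\[
\sup_{\sigma\in\Sigma_n}\int(\psi+m\circ p)\diff\sigma\ge\int(T_{A_n}\psi+m)\diff P>t' .
\]
By (F4), some $\sigma_n\in\Sigma_n$ satisfies $\int(\psi_j+m\circ p)\diff\sigma_n>t'$ for all $j\le n$.

\emph{Step 4: passage to the limit.}
Fix $\varepsilon>0$. For each $k$, some finite union $B_k$ of closed balls of radius $1/k$ covers $A_k$ and satisfies $\sigma_n(S\setminus B_k)\le\varepsilon2^{-k}$ for $n<k$. The set $\bigcap_kB_k$ is closed and totally bounded, hence compact, and its complement has mass at most $\varepsilon$ under every $\sigma_n$. By Prokhorov's theorem, a subsequence of $(\sigma_n)$ converges weakly to a measure $\sigma$ on $A_0$.

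Continuity of $p$ gives $p_\#\sigma\le P$. Each $\psi_j+m\circ p$ is bounded and continuous on $A_0$, so $\int(\psi_j+m\circ p)\diff\sigma\ge t'$ for all $j$. The measure $\pi=\sigma+(s_0)_\#(P-p_\#\sigma)$ lies in $\Pi_\Psi$, and
\[
\int\psi_j\diff\pi\ge\int\psi_j\diff\sigma-\int m\diff(P-p_\#\sigma)\ge t\qquad\text{for all }j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
Write $J(r;h,\alpha,g)$ for the objective in \eqref{eq:D}.

\emph{Weak duality.}
Let $\pi\in\Pi$. The Borel functions $g$ with $|g|\le F$ and $\EE_\pi[Wg(Z)]\ge\rho(\pi)$ form a convex set containing the losses. By Fatou's lemma this set is closed under upper limits, so it contains $\mc G$. Next, $\tilde g^{\alpha,h}$ is universally measurable by (F1), and
\begin{equation}\label{eq:weak}
\tilde g^{\alpha,h}(\hat Z)\le c-\alpha W-hWg(Z).
\end{equation}
The right side is $\pi$-integrable, so $J$ is well defined. If $\pi$ is feasible in \eqref{eq:P}, taking expectations gives $J(r;h,\alpha,g)\le\EE_\pi[c]$.

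\emph{Interchange.}
Fix $h\ge0$ and $\alpha\in\R$. Apply Lemma~\ref{lem:inter} with $S=\{c<\infty\}$, $p(z,w,\hat z)=\hat z$, $P=\PP_0$, and
\[
\Psi=(1+|\alpha|+h)\big(1+c+w+wF(z)\big),\qquad
\mc H=\{\alpha w+hwg(z)-c:\ g\in\mc G\}.
\]
Then $\Pi_\Psi=\Pi$, and $\mc H$ is closed under upper limits because $hw\ge0$. Let the $\psi_j$ correspond to the losses in $\mc B_0$. Separability, applied to $\mu=\EE_\pi[W\one\{Z\in\cdot\}]$, gives $\inf_j\int\psi_j\diff\pi=\alpha\EE_\pi[W]+h\rho(\pi)-\EE_\pi[c]$. Hence some $g\in\mc G$ satisfies
\begin{equation}\label{eq:lag}
J(r;h,\alpha,g)\ge\inf_{\pi\in\Pi}\Big\{\EE_\pi[c]+\alpha\big(1-\EE_\pi[W]\big)+h\big(r-\rho(\pi)\big)\Big\}.
\end{equation}

\emph{The case $r<\bar r$.}
Since $\rho$ is concave, the function
\[
v(m,s)=\inf\{\EE_\pi[c]:\pi\in\Pi,\ \EE_\pi[W]=m,\ \rho(\pi)\ge s\}\in[0,\infty]
\]
is convex. It is nondecreasing in $s$, and it is finite on $\{1\}\times(-\infty,\bar r)$. Under the second alternative of \eqref{eq:CQ}, it is also finite at a point with $m<1$ and at a point with $m>1$. So $(1,r)$ is interior to its domain, and $v$ has a subgradient $(\alpha,h)$ there, with $h\ge0$. If $\mc W=\{1\}$, take $\alpha=0$ and a subgradient $h\ge0$ of $v(1,\cdot)$ at $r$. In both cases, every $\pi\in\Pi$ satisfies
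\[
\EE_\pi[c]\ge v\big(\EE_\pi[W],\rho(\pi)\big)\ge\fR(\mc B,r)+\alpha\big(\EE_\pi[W]-1\big)+h\big(\rho(\pi)-r\big).
\]
By \eqref{eq:lag}, $J(r;h,\alpha,g)\ge\fR(\mc B,r)$ for some $g\in\mc G$. This proves equality and attainment.

\emph{The case $r>\bar r$.}
Here $\fR(\mc B,r)=\infty$ and $\bar r$ is finite. We claim that for some $\kappa\in\R$,
\[
\rho(\pi)\le\bar r+\kappa\big(\EE_\pi[W]-1\big)\qquad\text{for all }\pi\in\Pi .
\]
If $\mc W=\{1\}$, take $\kappa=0$. Otherwise consider the concave function $m\mapsto\sup\{\rho(\pi):\pi\in\Pi,\ \EE_\pi[W]=m\}$ on the interval $\{\EE_\pi[W]:\pi\in\Pi\}$. It never equals $-\infty$ and is finite at the interior point $1$. It is therefore finite throughout and has a supergradient $\kappa$ at $1$. With $\alpha=-h\kappa$, the right side of \eqref{eq:lag} is at least $h(r-\bar r)$, which tends to $\infty$ with $h$.

\emph{The case $r=\bar r$.}
As a function of $r$, the dual value is a supremum of nondecreasing affine functions. It is therefore left-continuous, and the last assertion follows.
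\end{proof}

\subsection{Proof of Corollary \ref{cor:single} and Remark \ref{rem:compare}}\label{app:single}

\begin{proof}
Here $\mc G=\{\ell_\beta\}$, and clearly $\fR(\beta,r)\le\fR(\{\beta\},r)$. Let $\pi$ be a plan of finite cost with $\EE_\pi[W]=1$ and $\EE_\pi[W\ell_\beta(Z)]\in[r,\infty]$. Taking expectations in \eqref{eq:weak} still gives $J(r;h,\alpha,\ell_\beta)\le\EE_\pi[c]$. So $\fR(\beta,r)$ is at least the dual value, and the corollary follows from Theorem~\ref{thm:duality}.

For the remark, assume the compact setting and suppose that $1$ is the left endpoint of $\mc W$. Feasibility forces $W=1$. The corollary with weight set $\{1\}$ then gives $h\ge0$ with
\[
\fR(\beta,r)=hr+\EE_{\PP_0}\Big[\min_z\{c(z,1,\hat Z)-h\ell_\beta(z)\}\Big].
\]
By compactness and lower semicontinuity, $\min_{z,w}\{c(z,w,\hat z)-\alpha(w-1)-hw\ell_\beta(z)\}$ increases to the minimum in this display as $\alpha\downarrow-\infty$. Monotone convergence and weak duality give the formula for the original $\mc W$, with a supremum. For a right endpoint, let $\alpha\uparrow\infty$.
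\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}: upper bounds}\label{app:upper}

Replacing a separable subclass by its countable subclass $\mc B_0$ leaves $\fR$ unchanged and does not increase $\fD_\xi$ or the two heights. So in this subsection we assume that $\mc B$ is countable.

Let $\mc K$ be the closure of $\mc G_0$ in the product space $[0,1]^{\mc Z}$. It is compact and convex; its members need not be measurable. We have
\begin{equation}\label{eq:dom}
\text{for every $g\in\mc G$ there is $k\in\mc K$ with }k\le g .
\end{equation}
Indeed, the functions that dominate a member of $\mc K$ form a convex set containing the losses. If $g_n\ge k_n\in\mc K$, then $\limsup_ng_n$ dominates any cluster point of $(k_n)$. We now approximate the members of $\mc K$, first by finite ensembles and then by sequences of them.

For a matrix $A:I\times J\to[0,1]$, define $\glad(A)$ as before, with $A(i,j)$ in place of $\ell_\beta(z)$. Extend $A$ bilinearly to finitely supported probability measures on $I$ and $J$.

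\begin{lemma}\label{lem:ladder}
The bilinear extension has the same value of $\glad$ as $A$.
\end{lemma}

\begin{proof}
First extend in the second variable only. Suppose that $A(i_n,\lambda_k)\ge b$ for $k\le n$ and $A(i_n,\lambda_k)\le a$ for $k>n$. Let $J_0$ be the countable union of the supports of the $\lambda_k$. After passing to a subsequence of the pairs $(i_n,\lambda_n)$, the limit $A(\infty,j)=\lim_nA(i_n,j)$ exists for all $j\in J_0$.

Associate to $j\in J_0$ the point of $[0,1]^{\N\cup\{\infty\}}$ with coordinates $A(i_n,j)$ and $A(\infty,j)$. Let $L$ be the closure of these points, a compact metrizable set. View the $\lambda_k$ as measures on $L$, and let $\lambda$ be a subsequential weak limit. Then $\int x_\infty\diff\lambda\ge b$, and $\int x_n\diff\lambda\le a$ for every $n\in\N$. By Fatou's lemma, some $x\in L$ has $x_\infty-\liminf_nx_n\ge b-a$.

Put $a'=\liminf_nx_n+\eta$ and $b'=x_\infty-\eta$, with $\eta>0$ small. We choose $j_1,n_1,j_2,n_2,\dots$ alternately, always with $x_{n_l}<a'$. Since $x\in L$, there is $j_m\in J_0$ with $A(\infty,j_m)>b'$ and $A(i_{n_l},j_m)<a'$ for $l<m$. Then there is a large $n_m$ with $x_{n_m}<a'$ and $A(i_{n_m},j_l)>b'$ for $l\le m$. This is a ladder of $A$ of height at least $b-a-2\eta$. So extension in the second variable preserves $\glad$.

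For the first variable, put $A'(j,i)=1-A(i,j)$. If $(i_n),(j_n)$ is an $(a,b)$-ladder of $A$, then $(j_{n+1}),(i_n)$ is a $(1-b,1-a)$-ladder of $A'$. Since $A''=A$, we get $\glad(A')=\glad(A)$ for every matrix. The first part therefore applies to both variables in turn.
\end{proof}

\begin{lemma}\label{lem:zero}
If $k\in\mc K$ and $s>\glad(\mc B)$, then some $e\in\mc G_0$ satisfies $e\le k+s$.
\end{lemma}

\begin{proof}
Suppose that $\sup_z(e-k)>s$ for all $e\in\mc G_0$. Fix $\eta>0$ with $s-2\eta>\glad(\mc B)$, and fix any $e_1\in\mc G_0$. Given $e_1,\dots,e_n$, fact (F4) yields a finitely supported probability measure $\mu_n$ with $\int(e_j-k)\diff\mu_n>s$ for $j\le n$. Since $k\in\mc K$, we can then choose $e_{n+1}\in\mc G_0$ with $\int(e_{n+1}-k)\diff\mu_i<\eta$ for $i\le n$.

Along a subsequence, all the numbers $\int k\diff\mu_n$ lie in one interval $[\kappa,\kappa+\eta]$. The corresponding pairs $(\mu_n,e_n)$ form a $(\kappa+2\eta,\kappa+s)$-ladder of the bilinear extension of $(z,\beta)\mapsto\ell_\beta(z)$. This contradicts Lemma~\ref{lem:ladder}.
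\end{proof}

In the next two lemmas, $f_1,f_2,\ldots:\mc Z\to[0,1]$ are Borel and $\gamma=\gcube(\{f_n\})$. For nonempty $M\subseteq\N$, put $\osc_M=\sup_{n\in M}f_n-\inf_{n\in M}f_n$.

\begin{lemma}\label{lem:ultra}
Every ultrafilter $\mc U$ on $\N$ contains sets $M_1\supseteq M_2\supseteq\cdots$ with $\lim_l\osc_{M_l}(z)\le\gamma$ for all $z\in\mc Z$.
\end{lemma}

\begin{proof}
By (F2), give $\mc Z$ a complete separable metric for which all $f_n$ are continuous. Fix rationals $a,b$ with $b-a>\gamma$. Call $E\subseteq\mc Z$ \emph{small} if there is a countable family of \emph{witnesses} in $\mc U$ such that each $z\in E$ has a witness $M$ with
\[
\sup_{n\in M}f_n(z)\le b\qquad\text{or}\qquad\inf_{n\in M}f_n(z)\ge a .
\]
Subsets and countable unions of small sets are small. By the Lindel\"of property, the union $O$ of all small open sets is small. We show that $E=\mc Z\setminus O$ is empty.

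Suppose not. If an open set $V$ meets $E$, then $V\cap E$ is not small, since otherwise $V$ would be small. It follows that both
\[
N^+(V)=\{n:f_n>b\text{ somewhere on }V\cap E\},\qquad
N^-(V)=\{n:f_n<a\text{ somewhere on }V\cap E\}
\]
belong to $\mc U$: if one did not, its complement would witness that $V\cap E$ is small.

We build open sets $V_u$ meeting $E$, indexed by finite binary words, starting from $V_\emptyset=\mc Z$. Given $V_u$ for all words of length $j-1$, pick $n_j$ in the intersection of the finitely many sets $N^\pm(V_u)$. Then pick open sets $V_{u0}$ and $V_{u1}$ meeting $E$, of diameter at most $1/j$, with
\[
\overline{V_{u0}}\subseteq V_u\cap\{f_{n_j}<a\},\qquad\overline{V_{u1}}\subseteq V_u\cap\{f_{n_j}>b\}.
\]
For $x\in\mc C$, let $\tau(x)$ be the unique point of $\bigcap_jV_{x_1\cdots x_j}$. The map $\tau$ is continuous, and with $(f_{n_j})$ it forms an $(a,b)$-cube. This contradicts $b-a>\gamma$, so $\mc Z$ is small.

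List the witnesses for $\mc Z$, over all such rational pairs, in one sequence, and let $M_l$ be the intersection of its first $l$ terms. If $\lim_l\osc_{M_l}(z)>\gamma$, there are rationals $a,b$ with $b-a>\gamma$ and
\[
\inf_{n\in M_l}f_n(z)<a<b<\sup_{n\in M_l}f_n(z)\qquad\text{for all }l .
\]
Every witness contains some $M_l$, so $z$ has no witness for this pair. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cube}
$\gcube(\conv\{f_n\})=\gamma$.
\end{lemma}

\begin{proof}
Let $(e_j)$ and $\tau$ form an $(a,b)$-cube with $e_j\in\conv\{f_n\}$. We must show that $b-a\le\gamma$. Let $\nu$ be the image under $\tau$ of the fair coin-tossing measure, and fix $\varepsilon>0$.

By Lemma~\ref{lem:ultra} and dominated convergence, every ultrafilter contains a set $M$ with $\int\osc_M\diff\nu\le\gamma+\varepsilon$. Finitely many such sets cover $\N$, since otherwise all their complements would lie in one ultrafilter. Shrinking them, we obtain a partition $N_1,\dots,N_m$ of $\N$ with $\int\osc_{N_i}\diff\nu\le\gamma+\varepsilon$ for each $i$.

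Fix a representation of each $e_j$ as a convex combination, and let $p_{j,i}$ be the weight it gives to $N_i$. Then
\[
\sum_ip_{j,i}\inf_{n\in N_i}f_n\le e_j\le\sum_ip_{j,i}\sup_{n\in N_i}f_n .
\]
Pass to a subsequence along which $p_{j,i}\to p_i$ for all $i$. Almost every $x\in\mc C$ has infinitely many zeros and infinitely many ones along this subsequence. Hence, along it,
\[
b-a\le\limsup_je_j-\liminf_je_j\le\sum_ip_i\osc_{N_i}\qquad\nu\text{-almost everywhere}.
\]
Integrating gives $b-a\le\gamma+\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:one}
For every $k\in\mc K$ there are $e_1,e_2,\ldots\in\mc G_0$ with $\limsup_l|e_l-k|\le\gcube(\mc B)$.
\end{lemma}

\begin{proof}
Let $(f_n)$ enumerate the convex combinations of losses with rational weights. They are dense in $\mc K$, so $k=\lim_{n\to\mc U}f_n$ for some ultrafilter $\mc U$, possibly principal. By Lemma~\ref{lem:cube}, $\gcube(\{f_n\})=\gcube(\mc B)$. Take $M_l\in\mc U$ from Lemma~\ref{lem:ultra}, and let $e_l=f_n$ for some $n\in M_l$. Both $e_l$ and $k$ lie between $\inf_{n\in M_l}f_n$ and $\sup_{n\in M_l}f_n$, so $|e_l-k|\le\osc_{M_l}$.
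\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $\gamma_\xi$ be the value claimed in Theorem~\ref{thm:gap}. For every $g\in\mc G$ and $s>\gamma_\xi$ there is $g'\in\mc G_\xi$ with $g'\le g+s$. For $\xi=0$ this follows from \eqref{eq:dom} and Lemma~\ref{lem:zero}. For $1\le\xi<\omega_1$, use \eqref{eq:dom} and take $g'=\limsup_le_l$ from Lemma~\ref{lem:one}. For $\xi=\omega_1$, take $g'=g$. Since
\[
c-(\alpha-hs)w-hwg'\ge c-\alpha w-hwg,
\]
we obtain
\begin{equation}\label{eq:shift}
J(r+s;h,\alpha-hs,g')\ge J(r;h,\alpha,g)\qquad\text{for all }r .
\end{equation}
Now let $\delta>\gamma_\xi$ and $r\in\R$. Choose $r'\ne\bar r$ in $[r,r+\delta-\gamma_\xi)$, and put $s=r+\delta-r'>\gamma_\xi$. Theorem~\ref{thm:duality} and \eqref{eq:shift} give
\[
\fR(\mc B,r)\le\fR(\mc B,r')=\fD_{\omega_1}(\mc B,r')\le\fD_\xi(\mc B,r+\delta).
\]
With weak duality, this is \eqref{eq:sandwich}.
\end{proof}

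\subsection{Proof of Theorem \ref{thm:gap}: lower bounds}\label{app:lower}

Both lower bounds come from one construction.

\begin{lemma}\label{lem:instance}
Let $\mc B'=\{\beta_j:j\in\N\}\subseteq\mc B$ and $0\le a<b$. Suppose that a nonempty Borel set $A\subseteq\mc Z$ satisfies:
\begin{enumerate}[(a),leftmargin=*,itemsep=0pt]
\item $\inf_j\int\ell_{\beta_j}\diff\mu\le a$ for every $\mu\in\mc P(A)$;
\item $\sup_Ag\ge b$ for every $g$ in the level $\mc G_\xi$ generated by $\mc B'$.
\end{enumerate}
Then there is an instance of the form stated in Theorem~\ref{thm:gap} with $\fR(\mc B',r)>0$ for all $r>a$ and $\fD_\xi(\mc B',r)\le0$ for all $r\le b$. In particular, $\gap_\xi(\mc B)\ge b-a$.
\end{lemma}

\begin{proof}
Let $\PP_0$ be a point mass in $A$, and use \eqref{eq:cost} with $d(z,\hat z)=|\one_A(z)-\one_A(\hat z)|$. For a feasible plan, let $\mu=\EE_\pi[W\one\{Z\in\cdot\}]\in\mc P(\mc Z)$. By (a), $r\le\rho(\pi)\le a+\mu(\mc Z\setminus A)$. Hence $\EE_\pi[c]\ge\theta_1\mu(\mc Z\setminus A)\ge\theta_1(r-a)$.

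In the dual, restrict the infimum defining $\tilde g^{\alpha,h}$ to $w=1$ and $z\in A$. By (b), $J(r;h,\alpha,g)\le h(r-b)\le0$ for $r\le b$. If $0<\delta<b-a$, then \eqref{eq:sandwich} fails at $r=b-\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound for $\xi=0$]
Given an $(a,b)$-ladder, take $\mc B'=\{\beta_j\}$ and $A=\{z_i\}$. On $A$ we have $\limsup_j\ell_{\beta_j}\le a$, so (a) follows from Fatou's lemma. A convex combination of $\ell_{\beta_1},\dots,\ell_{\beta_i}$ is at least $b$ at $z_i$, which gives (b). Hence $\gap_0(\mc B)\ge\glad(\mc B)$.
\end{proof}

\begin{proof}[Proof of the lower bound for $1\le\xi<\omega_1$]
Let $(\beta_j)$ and $\tau$ form an $(a,b)$-cube, and fix $b'\in(a,b)$. Put $\mc B'=\{\beta_j\}$; below, $\mc G_\xi$ and $\mc G$ refer to $\mc B'$. We place inside the cube a classification problem with countably many labels, and then choose a labeling that defeats all of $\mc G_\xi$.

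\emph{Step 1: the classification problem.}
A continuous map $\mc C\to\N$ depends on finitely many coordinates, so there are countably many such maps. List them as $q_1,q_2,\dots$, and define the Borel map
\[
\zeta:\mc C\times\N\to\mc Z,\qquad\zeta(x,y)=\tau\big((\one\{q_j(x)\ne y\})_{j\in\N}\big).
\]
The map $\tau$ is injective because $a<b$. If $(x,y)\ne(x',y')$, some $q_j$ has $q_j(x)=y$ and $q_j(x')\ne y'$. Hence $\zeta$ is injective. By the definition of a cube,
\begin{equation}\label{eq:class}
\ell_{\beta_j}(\zeta(x,y))\le a\ \text{ if }q_j(x)=y,\qquad
\ell_{\beta_j}(\zeta(x,y))\ge b\ \text{ if }q_j(x)\ne y .
\end{equation}
We claim that
\begin{equation}\label{eq:sum}
\sum_{y\in\N}\big(b-g(\zeta(x,y))\big)_+\le1\qquad\text{for all }g\in\mc G\text{ and }x\in\mc C .
\end{equation}
For $g=\ell_{\beta_j}$, only the term $y=q_j(x)$ can be nonzero, and it is at most $1$. The inequality is preserved by convex combinations. It is preserved by upper limits, by Fatou's lemma and the identity $(b-\limsup_ng_n)_+=\liminf_n(b-g_n)_+$. This proves \eqref{eq:sum}. In particular, for each $g\in\mc G$ and each $x$, some $y$ has $g(\zeta(x,y))>b'$.

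\emph{Step 2: a parametrization of $\mc G_\xi$.}
Call a family of functions \emph{parametrized} if it equals $\{U(t,\cdot):t\in T\}$ for a standard Borel space $T$ and a Borel function $U:T\times\mc Z\to[0,1]$. Countable families are parametrized. The property is preserved by countable unions (use the disjoint union of the parameter spaces), by convex hulls (use $\bigsqcup_n\Delta_n\times T^n$, with $\Delta_n$ the simplex), and by forming all upper limits of sequences (use $T^{\N}$). Since $\xi$ is countable, transfinite induction shows that $\mc G_\xi$ is parametrized. Every nonempty standard Borel space is the image of $\mc C$ under a Borel map. So there is a Borel function $U:\mc C\times\mc Z\to[0,1]$ with $\mc G_\xi=\{U(x,\cdot):x\in\mc C\}$.

\emph{Step 3: diagonalization.}
By Step 1 we may define the Borel map
\[
y(x)=\min\{y\in\N:\ U(x,\zeta(x,y))>b'\}.
\]
Put $A=\{\zeta(x,y(x)):x\in\mc C\}$. By (F2), $A$ is Borel, and $x\mapsto\zeta(x,y(x))$ is a Borel isomorphism from $\mc C$ onto $A$. Each $g\in\mc G_\xi$ equals $U(x,\cdot)$ for some $x$, and then $g(\zeta(x,y(x)))>b'$. So (b) holds with $b'$ in place of $b$.

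For (a), let $\mu\in\mc P(A)$, and let $\nu$ be the corresponding measure on $\mc C$. Borel subsets of $\mc C$ can be approximated in $\nu$-measure by clopen sets. Applying this to finitely many level sets of $y(\cdot)$ gives $\inf_j\nu\{x:q_j(x)\ne y(x)\}=0$. By \eqref{eq:class},
\[
\inf_j\int\ell_{\beta_j}\diff\mu\le a+\inf_j\nu\{x:q_j(x)\ne y(x)\}=a .
\]
Lemma~\ref{lem:instance} gives $\gap_\xi(\mc B)\ge b'-a$. Let $b'\uparrow b$ and take the supremum over cubes.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tri}}

\begin{proof}
As in Appendix~\ref{app:upper}, it suffices to treat countable subclasses. Suppose that $\gamma_\xi=0$. Then \eqref{eq:shift} is available for every $s>0$, and it reads $J(r;h,\alpha-hs,g')\ge J(r;h,\alpha,g)-hs$. Letting $s\downarrow0$ gives $\fD_\xi=\fD_{\omega_1}$, so the level $\xi$ is exact by Theorem~\ref{thm:duality}. If $\gamma_\xi>0$, Appendix~\ref{app:lower} gives an instance with $\fD_\xi<\fR$ on a whole interval of values of $r$, so the level is not exact. This proves (i)--(iii).

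Finally, suppose that there is no cube and $r<\bar r$, and let $(h,\alpha,g)$ be optimal. By \eqref{eq:dom} and Lemma~\ref{lem:one}, $g$ dominates the pointwise limit $k$ of a sequence in $\mc G_0$. Since $J$ is nonincreasing in its last argument, $(h,\alpha,k)$ is also optimal.
\end{proof}

\subsection{Proof of Proposition \ref{prop:div}}

\begin{proof}
Minimizing first over $z$ and then over $w$ gives
\[
\tilde g^{\alpha,h}=\inf_{w\ge0}\{\theta_2\phi(w)-w(g_h+\alpha)\}=-\theta_2\,\phi^*\Big(\frac{g_h+\alpha}{\theta_2}\Big).
\]
So \eqref{eq:phi} follows from Theorem~\ref{thm:duality}. For $\phi(w)=w\log w-w+1$ we have $\phi^*(s)=e^s-1$. If $\EE_{\PP_0}[e^{g_h/\theta_2}]$ is infinite, both objectives equal $-\infty$. Otherwise the best $\alpha$ is $-\theta_2\log\EE_{\PP_0}[e^{g_h/\theta_2}]$. This gives \eqref{eq:kl}.

At an optimum, $\fR(\mc B,r)=hr+\alpha$, and $g_h+\alpha=\theta_2\log w^\star$ is finite almost everywhere. Let $\pi$ be feasible, and write $\Delta=g_h(\hat Z)-hg(Z)+\theta_1d(Z,\hat Z)\ge0$. Almost surely,
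\[
c-\alpha W-hWg(Z)=W\Delta+\theta_2\Big(W\log\frac{W}{w^\star(\hat Z)}-W+1\Big).
\]
The bracket is bounded below by the integrable function $1-w^\star(\hat Z)$, so we may take expectations term by term:
\[
\EE_\pi[c]-\fR(\mc B,r)=h\big(\EE_\pi[Wg(Z)]-r\big)+\EE_\pi[W\Delta]+\theta_2\,\EE_\pi\Big[W\log\frac{W}{w^\star(\hat Z)}\Big].
\]
The first term on the right is nonnegative. The last expectation is the relative entropy between the probability measures with $\pi$-densities $W$ and $w^\star(\hat Z)$. Pinsker's inequality now gives \eqref{eq:near}.
\end{proof}

\end{document}
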